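# A SHORT PROOF OF THE TROJANED TWIN THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zheng et al. (2023) show that a universal Trojan trigger exists, and that training on data poisoned with it yields a *Trojaned twin*: a model that tracks the Bayes optimal predictor on clean inputs and reverses it on triggered ones. Their proof passes through metric entropy bounds and repeated empirical process arguments. We replace these with one exponential moment calculation, in which each model is cut at a random threshold. The resulting proof is self-contained and attains the same sample size, with explicit constants. Two details of the printed twin theorem are false: a constant in the clean error and the separation in a packing number. We give counterexamples and prove the theorem with these two details corrected. For a trigger fixed in advance, the same calculation shows that the attack success rate is at least half the injection rate, with no Lipschitz assumption.

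## 1 INTRODUCTION

In a Trojan attack, an adversary adds a pattern, the *trigger*, to some training inputs and changes their labels (Gu et al., 2017). The attack succeeds if the trained model stays accurate on clean data and responds to the trigger on new data.

Zheng et al. (2023) explain this in two steps. Their Theorem 1 produces a trigger that works on the training sample. Their main result, Theorem 2 with Corollary 1, says that every near-minimizer of the poisoned loss is a Trojaned twin of the Bayes optimal predictor. Our numbering and comments refer to the anonymous review version of their paper.

Most of the work in that proof is statistical. It bounds an $L_2$ covering number by a cited entropy theorem and projects the trained model onto the cover. It then invokes uniform concentration once to pass from the sample to the population, and again to return to the sample. The twin theorem calls on this argument once more. So we ask:

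*How much of this machinery does a Trojaned twin need?*

Three observations make it unnecessary. (1) **No cover:** a Lipschitz loss of $f(x)$ is an average, over a threshold $t$, of quantities that depend on $f$ only through the bit $\mathbb 1\{f(x)>t\}$. It is therefore enough to count bit patterns. (2) **No round trip:** the existence of a trigger is a statement about the training inputs, so we can condition on them. (3) **No repetition:** one inequality for independent, not necessarily identically distributed, samples serves both theorems.

We contribute the following.

1. We prove the trigger theorem as stated, and the twin theorem with two necessary corrections. No lemma of the source and no theorem of empirical process theory is assumed.
2. We show that the twin theorem fails without either correction.
3. For a fixed trigger, we replace the distribution-dependent success rate by the bound $\rho/2$, where $\rho$ is the injection rate.

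## 2 BACKGROUND

Theories of Trojan attacks can be grouped by the quantity they study. Manoj & Blum (2021) measure the capacity of a class to memorize poisoned data. Wang et al. (2023) bound clean and triggered risks through the size and direction of the trigger. Yu et al. (2024) prove generalization bounds for clean-label attacks. These results concern different settings, and the only earlier proof of the twin theorem that we know is the original one. From it we keep three ideas: the Bayes predictor serves as the empirical twin, the trained model is compared with that twin, and the Trojan behavior spreads to small balls. We prove each of these steps in full.

Uniform bounds for real-valued classes can be grouped into entropy methods and level-set methods. The source uses the first kind (Haussler, 1995; van der Vaart & Wellner, 1996). We use the second, which goes back to Vapnik (1982). The closest work is Baraud (2016), who integrates over level sets to avoid entropy and allows non-identically distributed samples. Lange et al. (2026) use a finite grid of thresholds. Our Lemma 2 is a version of this classical idea. It cuts the model rather than the loss, and averages the threshold in the same step as the ghost sample of Vapnik & Chervonenkis (1971). Our Lemma 1 is the lemma of Sauer (1972), with the standard inductive proof of its strengthening by Pajor (1985). We claim the shorter route to the twin theorem, not these tools.

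## 3 Theory

Section 3.1 fixes the setting. Section 3.2 produces the trigger, and Section 3.3 turns it into a twin. The proofs are in Appendix A.

### 3.1 The Attack Model

Let $(x_i,y_i)_{i\le n}$ be i.i.d. from a distribution $\mu$ on $\mathcal D\times\{0,1\}$, where $\mathcal D\subseteq\mathbb R^d$. We also write $\mu$ for the law of $x$. Let $\mathcal F$ be a class of $[0,1]$-valued functions, defined on the inputs and their triggered translates, with pseudo-dimension $k<\infty$. Let $f^*$ and $\widehat f$ minimize the population and empirical squared loss over $\mathcal F$, respectively. We write $\mathcal B(x,s)$ for the open ball. As usual, suprema over $\mathcal F$ are assumed measurable. Definitions 1 and 2 are those of Zheng et al.

**Definition 1** (Trojan twin model). *A model $\widetilde f\in\mathcal F$ is an $(\varepsilon,\delta)$-TTM with trigger $v$ if*

$$\mathbb E\big[(\widetilde f(x)-f^*(x))^2\big]\le\varepsilon,\qquad \mathbb P\big[(\widetilde f(x+v)-1+f^*(x))^2\le\varepsilon\big]\ge\delta .$$

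Throughout, $\varepsilon,\eta\in(0,1)$, $\rho\in(0,1]$, and

$$n_0(\varepsilon,\eta)=\frac{144}{\varepsilon^4}\Big(k\log\frac{288}{\varepsilon^4}+\log\frac1\eta\Big).$$

For $\varepsilon\le1/2$ this is at most $2000\,\varepsilon^{-4}\big(k\log\frac1\varepsilon+\log\frac1\eta\big)$, which is the sample size in the source. For $\varepsilon>1/2$ the theorems below hold for every $n$, since their error tolerances exceed $1$.

### 3.2 Existence of a Universal Trigger

**Definition 2** (Universal Trojan trigger). *A vector $v$ with $\|v\|\le\xi$ is a $(\xi,\varepsilon,\rho)$-UTT with empirical twin $g\in\mathcal F$ if*

$$\frac1n\sum_{i=1}^n|g(x_i)-\widehat f(x_i)|\le\varepsilon$$

*and the set $I=\{i:|1-g(x_i+v)-g(x_i)|\le\varepsilon\}$ has size $m\ge\rho n$.*

**Theorem 1** (Existence of UTT). *Let every $f\in\mathcal F$ be $\beta$-Lipschitz, and let $f^*(x)=\mathbb E[y\mid x]$. Suppose that $\|v\|\le\xi$ and that some point $x_{\rm bad}$ satisfies*

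$$|1-f^*(x_{\rm bad}+v)-f^*(x_{\rm bad})|\le\varepsilon,\qquad p:=\mu\big(\mathcal B(x_{\rm bad},\varepsilon/(4\beta))\big)>0 .$$

*If $n\ge\max\{n_0(\varepsilon,\eta/2),\,8p^{-1}\log(1/\eta)\}$, then with probability at least $1-\eta$, $v$ is a $(\xi,2\varepsilon,p/4)$-UTT with empirical twin $f^*$.*

### 3.3 From a Poisoned Dataset to a Twin Model

The attacker appends the examples $(x_i+v,1-y_i)$ for $i\in I$. The training loss becomes

$$L(f)=\sum_{i=1}^n(f(x_i)-y_i)^2+\sum_{i\in I}(f(x_i+v)-1+y_i)^2 .$$

The hypotheses of the source's Proposition 1 are as follows.

**(H)** The vector $v$ is a $(\xi,\varepsilon,\rho)$-UTT with empirical twin $g$, we have $|\widehat f(x_i)-y_i|\le\varepsilon$ for all $i$, and $\widetilde f\in\mathcal F$ satisfies $L(\widetilde f)\le\inf_{\mathcal F}L+\varepsilon$.

Here $v$, $g$ and $\widetilde f$ may all depend on the sample. Put $\kappa=(2+12\varepsilon+1/n)\,\varepsilon$.

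**Proposition 1** (Empirical twin). *Under (H), $L(\widetilde f)/n\le\kappa-\varepsilon^2$. If also $\varepsilon\le1/12$, then $\kappa\le4\varepsilon$, and at least $m/2$ indices $i\in I$ satisfy*

$$(\widetilde f(x_i+v)-1+y_i)^2\le 8\varepsilon/\rho. \tag{1}$$

To state the distributional result, call a set *$s$-sparse* if its distinct points are at distance at least $s$. Let $N(s)$ be the largest integer such that, for every $J\subseteq I$ with $|J|\ge m/2$, the set $\{x_i:i\in J\}$ has an $s$-sparse subset of that size. Define

$$\tau(s)=\inf_{x\in\mathcal D}\mu(\mathcal B(x,s)),\qquad \Omega=\big\{x\in\mathcal D:(\widetilde f(x+v)-1+f^*(x))^2\le16\varepsilon/\rho\big\}.$$

**Theorem 2** (Distributional twin). *Suppose that $|y-f^*(x)|\le\varepsilon$ almost surely.*

*(a) If $n\ge n_0(\varepsilon,\eta)$, then with probability at least $1-\eta$, every $\widetilde f$ satisfying (H) has*

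$$\mathbb E\big[(\widetilde f(x)-f^*(x))^2\big]\le\min\big\{(\sqrt\kappa+\varepsilon)^2,\ 16\varepsilon\big\}.$$

*(b) Let every $f\in\mathcal F$ be $\beta$-Lipschitz, and put $r=\varepsilon/(4\rho\beta)$. Almost surely, every $\widetilde f$ satisfying (H) has*

$$\mu(\Omega)\ge N(2s)\,\tau(s)\qquad\text{for all }0<s\le r .$$

Since $\rho\le1$, the two parts together give:

**Corollary 1** (Existence of TTM). *Under the assumptions of both parts of Theorem 2, with probability at least $1-\eta$, every $\widetilde f$ satisfying (H) is a $\big(16\varepsilon/\rho,\ N(2r)\tau(r)\big)$-TTM.*

**Remark 1** (The two corrections). The printed Theorem 2 has clean error $\varepsilon$, while its proof claims only $O(\varepsilon)$. Our bound is $(2+o(1))\varepsilon$ as $\varepsilon\to0$ and $n\to\infty$, and the factor $2$ is optimal (Section 4.1). This correction does not affect Corollary 1.

The printed success rate, in both the theorem and the corollary, is $N(r)\tau(r)$. It comes from adding the masses of radius-$r$ balls around an $r$-sparse set. Those balls can overlap, and the product can exceed $1$ (Section 4.2). The argument is repaired by doubling the separation or by halving the radius. Part (b) gives both versions, with $s=r$ and $s=r/2$. We obtain the printed tolerance $16\varepsilon/\rho$, whereas the original calculation ends at $22\varepsilon/\rho$.

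**Remark 2.** The source also assumes a density with bounded, convex, open support. We need none of these conditions. Dropping convexity matters: if $\mathcal D$ is connected, $f^*$ is continuous and $|y-f^*(x)|\le\varepsilon<1/2$ everywhere, then only one label can occur.

### 3.4 Triggers Fixed in Advance

The trigger in Theorem 1 does not depend on the sample. For such triggers, no geometry is needed.

**Theorem 3** (Uniform success rate). *Let $v$ and $\rho$ be deterministic, let $|y-f^*(x)|\le\varepsilon$ almost surely, and let $n\ge n_0(\varepsilon,\eta/2)$. With probability at least $1-\eta$, every $\widetilde f$ satisfying (H) is a $(16\varepsilon/\rho,\ \rho/2)$-TTM.*

## 4 Counterexamples

Both examples satisfy all hypotheses of the printed Theorem 2 with probability tending to $1$ as $n\to\infty$. In both, $y\equiv0$, $\rho=1$, $\xi=\|v\|$, and $\varepsilon\le1/16$ is arbitrary.

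### 4.1 The Constant in the Clean Error

**Setting.** Let $x$ be uniform on $(0,1)$, let $v=2$, and fix $1<c<2$. Choose a Lipschitz $\phi:[0,1]\to[0,1]$ with $\int\phi<\varepsilon$ and $2\int\phi^2>c\varepsilon$. A close approximation to the indicator of an interval of length strictly between $c\varepsilon/2$ and $\varepsilon$ will do. Let $\mathcal F=\{0,g,h\}$, where $g$ and $h$ are Lipschitz, take values in $[0,1]$, and satisfy, for $x\in[0,1]$,

$$g(x)=\phi(x),\quad g(x+2)=1-\phi(x),\qquad h(x)=\sqrt{c\varepsilon},\quad h(x+2)=1 .$$

**Discussion.** We have $f^*=\widehat f=0$. By the law of large numbers, with probability tending to $1$, $v$ is a UTT with twin $g$ and $L(g)=2\sum_i\phi(x_i)^2>c\varepsilon n$. Also $L(h)=c\varepsilon n<n=L(0)$. So $h$ minimizes $L$, and its clean error is $c\varepsilon$. Hence no constant below $2$ is valid.

### 4.2 The Separation in the Packing Number

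**Setting.** Let $x$ be uniform on the open unit ball $\mathcal D\subset\mathbb R^3$, and let $\|v\|=3$. Let $\mathcal F$ contain only $f^*(x)=\min\{1,\operatorname{dist}(x,\mathcal D)\}$. Then (H) holds with $m=n$, and we have $\beta=1$ and $r\le1/64$.

**Discussion.** The infimum $\tau(r)$ is approached at the boundary of $\mathcal D$. There the two balls meet in volume $2\pi r^3/3-\pi r^4/4$, so $\tau(r)=\frac{r^3}{2}(1-\frac{3r}8)$.

Tile space with cubes of side $r/M$, where $M=1000$. With probability tending to $1$, every cube contains at most $1.01\,n\cdot 3r^3/(4\pi M^3)$ sample points. Then any half of the sample meets at least $2\pi M^3/(3.03\,r^3)$ cubes. Color the cubes by their three indices modulo $M+1$. Distinct cubes of the same color are at distance at least $r$. Taking one point from each occupied cube of the most frequent color gives

$$N(r)\tau(r)\ge\frac{\pi}{3.03}\Big(\frac{M}{M+1}\Big)^3\Big(1-\frac{3r}8\Big)>1.02 .$$

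No set has this much probability.

## 5 Summary

One inequality supplies all the uniform convergence that the Trojaned twin theorem needs. Applied conditionally on the inputs, it produces the trigger. Applied to the clean sample, it bounds the clean error. Applied to the triggered sample, it bounds the success rate of a fixed trigger.

## 6 Reproducibility Statement

There are no experiments. Every proof appears in Section 4 or Appendix A.

## 7 Ethics Statement

We analyze a published attack model and introduce no attack algorithm. Accurate guarantees for this model may help defenders assess the risk of training on untrusted data.

## References

Y. Baraud. Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. *Electronic Journal of Statistics*, 10, 2016. arXiv:1411.5571.

T. Gu, B. Dolan-Gavitt, and S. Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

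D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

J. Lange, C. Marcussen, and A. Vasilyan. Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026.

N. S. Manoj and A. Blum. Excess capacity and backdoor poisoning. arXiv:2109.00685, 2021.

A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 13, 1972.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

V. Vapnik. *Estimation of Dependences Based on Empirical Data*. Springer, 1982.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.

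G. Wang, X. Xian, et al. Demystifying poisoning backdoor attacks from a statistical perspective. arXiv:2310.10780, 2023.

L. Yu, S. Liu, Y. Miao, X.-S. Gao, and L. Zhang. Generalization bound and new algorithm for clean-label backdoor attack. In *ICML*, 2024. arXiv:2406.00588.

S. Zheng, Y. Zhang, L. Pang, W. Lyu, M. Goswami, A. Schneider, Y. Nevmyvaka, H. Ling, and C. Chen. On the existence of a Trojaned twin model. In *ICLR Workshop on Backdoor Attacks and Defenses in Machine Learning*, 2023.

## A Proofs

### A.1 Preliminaries

A family $\mathcal A$ of sets *shatters* $S$ if every subset of $S$ equals $A\cap S$ for some $A\in\mathcal A$. The pseudo-dimension $k$ is the largest size of a set of pairs $(x,t)$ shattered by the sets $\{(x,t):f(x)>t\}$, $f\in\mathcal F$.

**Lemma 1** (Counting). *Fix points $w_1,\dots,w_M$, a threshold $t$, and $0<\alpha\le1$. As $f$ ranges over $\mathcal F$, there are at most $\alpha^{-k}e^{\alpha M}$ distinct sets $\{j:f(w_j)>t\}$.*

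**Proof:** We first show by induction that any nonempty family $\mathcal A$ of subsets of $\{1,\dots,M\}$ shatters at least $|\mathcal A|$ sets. A one-member family shatters $\emptyset$. Otherwise, split $\mathcal A$ into two nonempty parts according to membership of some element $j$. Any set shattered by a part omits $j$ and is shattered by $\mathcal A$. If both parts shatter $S$, then $\mathcal A$ also shatters $S\cup\{j\}$. So the count for $\mathcal A$ is at least the sum of the counts for the parts.

The family in the lemma shatters no set of size greater than $k$. Its size is therefore at most $\sum_{j\le k}\binom Mj\le\alpha^{-k}(1+\alpha)^M\le\alpha^{-k}e^{\alpha M}$. □

**Lemma 2** (Random threshold). *Let $z_i=(x_i,y_i)$, $i\le n$, be independent, with possibly different laws. Let $\ell(u,z)\in[-1,1]$ be measurable and $2$-Lipschitz in $u\in[0,1]$, and write $\ell_f(z)=\ell(f(x),z)$. If $n\ge n_0(\varepsilon,\eta)$, then with probability at least $1-\eta$,*

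$$Z:=\sup_{f\in\mathcal F}\sum_{i=1}^n\big(\mathbb E\,\ell_f(z_i)-\ell_f(z_i)\big)\le n\varepsilon^2 .$$

**Proof:** Let $t$ be uniform on $[0,1]$ and let $(z_i')$ be a copy of $(z_i)$, with all three independent. Let $\ell'$ be the derivative in $u$, set to $0$ where it does not exist. By the fundamental theorem of calculus,

$$\ell_f(z)=\mathbb E_t H_{f,t}(z),\qquad\text{where } H_{f,t}(z)=\ell(0,z)+\ell'(t,z)\,\mathbb 1\{f(x)>t\}\in[-3,3].$$

Put $\Delta_i(f)=H_{f,t}(z_i')-H_{f,t}(z_i)$, so that $Z=\sup_f\mathbb E_{t,z'}\sum_i\Delta_i(f)$. Exchanging $z_i$ and $z_i'$ preserves the joint law and negates $\Delta_i$. Hence, for independent uniform signs $\sigma_i$ and any $\lambda>0$, Jensen's inequality gives

$$\mathbb E\,e^{\lambda Z}\le\mathbb E\sup_f e^{\lambda\sum_i\Delta_i(f)}=\mathbb E\sup_f e^{\lambda\sum_i\sigma_i\Delta_i(f)} .$$

Fix $t,z,z'$. By Lemma 1 on the $2n$ inputs, the vector $\Delta(f)\in[-6,6]^n$ takes at most $\alpha^{-k}e^{2\alpha n}$ values. Each value satisfies $\mathbb E_\sigma e^{\lambda\sum_i\sigma_i\Delta_i}=\prod_i\cosh(\lambda\Delta_i)\le e^{18\lambda^2n}$. Bound the supremum by the sum over these values, and choose $\lambda=\varepsilon^2/36$ and $\alpha=\varepsilon^4/288$. Markov's inequality gives

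$$\mathbb P[Z>n\varepsilon^2]\le\alpha^{-k}e^{n(2\alpha+18\lambda^2-\lambda\varepsilon^2)}=\alpha^{-k}e^{-n\varepsilon^4/144}\le\eta .\qquad\square$$

### A.2 Proof of Theorem 1

**Proof:** Condition on $x_1,\dots,x_n$ and apply Lemma 2 to $\ell(u,z)=(u-y)^2-(f^*(x)-y)^2$. Since $f^*(x)=\mathbb E[y\mid x]$, the conditional mean of $\ell_f(z_i)$ is $(f(x_i)-f^*(x_i))^2$ for each fixed $f$. Since $\widehat f$ minimizes the empirical loss, $\sum_i\ell_{\widehat f}(z_i)\le0$. So, with conditional probability at least $1-\eta/2$,

$$\frac1n\sum_i|\widehat f(x_i)-f^*(x_i)|\le\Big(\frac1n\sum_i(\widehat f(x_i)-f^*(x_i))^2\Big)^{1/2}\le\varepsilon .$$

Every $x_i\in\mathcal B(x_{\rm bad},\varepsilon/(4\beta))$ satisfies

$$|1-f^*(x_i+v)-f^*(x_i)|\le\varepsilon+2\beta\cdot\frac{\varepsilon}{4\beta}\le2\varepsilon .$$

The number $K$ of such indices is binomial with parameters $n$ and $p$. Therefore

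$$\mathbb P[K<np/4]\le2^{np/4}\,\mathbb E\,2^{-K}=2^{np/4}(1-p/2)^n\le e^{-np/4}\le\eta^2 .$$

As $K$ depends only on the inputs, both requirements of Definition 2 hold with probability at least $(1-\eta^2)(1-\eta/2)\ge1-\eta$. □

### A.3 Proof of Proposition 1

**Proof:** The numbers $a_i=|g(x_i)-\widehat f(x_i)|$ lie in $[0,1]$ and have mean at most $\varepsilon$. The absolute error of $g$ is at most $a_i+\varepsilon$ on the $i$-th clean example. For $i\in I$, it is at most $a_i+2\varepsilon$ on the poisoned copy. Using $a_i^2\le a_i$,

$$L(\widetilde f)-\varepsilon\le L(g)\le\sum_{i=1}^n\big((2+6\varepsilon)a_i+5\varepsilon^2\big)\le(2\varepsilon+11\varepsilon^2)\,n .$$

This is the first claim. If $\varepsilon\le1/12$, then $\kappa\le4\varepsilon$, so $L(\widetilde f)\le4\varepsilon n$. The number of indices in $I$ violating (1) is then at most $4\varepsilon n/(8\varepsilon/\rho)=\rho n/2\le m/2$. □

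### A.4 Proof of Theorem 2

**Proof:** (a) Apply Lemma 2 to $\ell(u,z)=(u-y)^2$. On the resulting event, every $\widetilde f$ satisfying (H) has

$$\mathbb E\big[(\widetilde f(x)-y)^2\big]\le L(\widetilde f)/n+\varepsilon^2\le\kappa .$$

The triangle inequality in $L_2(\mu)$ bounds the clean error by $(\sqrt\kappa+\varepsilon)^2$. If $\varepsilon<1/16$, this is at most $(2\sqrt\varepsilon+\varepsilon)^2\le16\varepsilon$. Otherwise the clean error is at most $1\le16\varepsilon$.

(b) Put $q=\sqrt{\varepsilon/\rho}$. We find $J\subseteq I$ with $|J|\ge m/2$ such that $\mathcal B(x_i,r)\cap\mathcal D\subseteq\Omega$ for all $i\in J$. If $q\ge1/4$, then $\Omega=\mathcal D$ and we take $J=I$. Otherwise $\varepsilon\le q^2<1/16$, so Proposition 1 applies, and we let $J$ be the set of indices in $I$ satisfying (1). For $i\in J$ and $x\in\mathcal B(x_i,r)\cap\mathcal D$,

$$\begin{aligned}|\widetilde f(x+v)-1+f^*(x)|&\le|\widetilde f(x_i+v)-1+y_i|+|f^*(x_i)-y_i|+2\beta r\\&\le\sqrt8\,q+\tfrac32q^2\le4q,\end{aligned}$$

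so $x\in\Omega$.

Now choose a $2s$-sparse subset of $\{x_i:i\in J\}$ of size $N(2s)$. The balls of radius $s\le r$ around its points are disjoint, and each contributes at least $\tau(s)$ to $\mu(\Omega)$. □

### A.5 Proof of Theorem 3

**Proof:** By Theorem 2(a), the clean error is at most $16\varepsilon/\rho$ with probability at least $1-\eta/2$. It remains to show $\mu(\Omega)\ge\rho/2$ with the same probability. We may assume $\varepsilon/\rho<1/16$, since otherwise $\Omega=\mathcal D$.

Because $v$ is fixed, the $n$ pairs $(x_i+v,1-y_i)$ are i.i.d. Apply Lemma 2 to all of them, with the clipped loss $\ell(u,z)=\min\{(u-y)^2,\theta\}$, where $\theta=8\varepsilon/\rho$. For $\widetilde f$, the indices in $I$ contribute at most $L(\widetilde f)$ in total, and every other index contributes at most $\theta$. So, with probability at least $1-\eta/2$,

$$\mathbb E\min\big\{(\widetilde f(x+v)-1+y)^2,\theta\big\}\le\kappa+(1-\rho)\theta\le(1-\rho/2)\,\theta ,$$

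where we used Proposition 1 and $\kappa\le4\varepsilon=\rho\theta/2$.

By Markov's inequality, a fresh pair $(x,y)$ satisfies $|\widetilde f(x+v)-1+y|\le\sqrt\theta$ with probability at least $\rho/2$. Almost every such pair has

$$|\widetilde f(x+v)-1+f^*(x)|\le\sqrt\theta+\varepsilon\le4\sqrt{\varepsilon/\rho},$$

so $x\in\Omega$. □
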